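\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sC}{\mathsf{C}}
\newcommand{\sfc}{\mathsf{c}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\relu}{ReLU}
\allowdisplaybreaks

\begin{document}
\title{When Do Gradients Collapse to Low Rank?\\ Sharp Spectral-Gap Thresholds for Reversible Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive low-rank optimizers save memory when the gradient of a layer loses rank during training. AdaRankGrad is motivated by the claim that the gradient of a reversible layer always approaches rank one. In the underlying model, the Hessian is a fixed sum of $N$ Kronecker products of positive semi-definite matrices. We show that the claim fails for every $N\ge2$, and we determine how large a spectral gap is needed to repair it. Assume that the Hessian is positive definite with condition number $\kappa$, let $\gamma>1$ be the ratio of its two smallest eigenvalues, and run gradient descent from a generic start, with step size at most the inverse of the largest eigenvalue. For two terms, the limiting fraction of gradient energy beyond rank one is $O(\sqrt{\log 2\kappa}/\gamma)$. For three terms, the fraction beyond rank two is $O(\sqrt\kappa/\gamma)$, and rank two cannot be replaced by rank one. Both bounds are independent of the width. We construct examples showing that no gap of smaller order in $\kappa$ forces collapse to any fixed rank, and that for four or more terms no gap of order $o(\kappa)$ does. The examples are realized by ReLU networks with one trained layer. Already with two terms and a bounded condition number, the rank needed to keep a fixed fraction of the gradient energy can rise from one to a constant fraction of the width.
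\end{abstract}

\section{Introduction}

Optimizer states account for much of the memory used to train a large neural network. Low-rank adaptation \cite{lora} reduces this cost by restricting the change in the weights. GaLore \cite{galore} leaves the weights unrestricted, and stores the optimizer states for a low-rank projection of the gradient. AdaRankGrad \cite{ada} goes one step further: it selects the smallest rank that retains a prescribed fraction of the gradient's energy, so that memory is released whenever the gradient loses rank.

The theory behind the last two methods concerns reversible layers, whose negative gradient is modeled as
\begin{equation}\label{eq:model}
G(W)=\sum_{i=1}^N\left(A_i-B_iWC_i\right),
\end{equation}
with fixed matrices $A_i$ and fixed positive semi-definite (PSD) matrices $B_i,C_i$. Zhao et al.\ \cite{galore} showed that gradient descent aligns the gradient with the lowest eigenspace of the Hessian. They obtained a rank-one limit under the assumption that this eigenspace is spanned by a rank-one matrix. Refael et al.\ \cite[Lemma 1]{ada} assert a rank-one limit without that assumption. Their argument bounds the spectral norm of the projection of the gradient onto this eigenspace from below by its Frobenius norm, a step that is valid only if the projection already has rank at most one.

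This leaves open whether positivity of the factors in \eqref{eq:model} forces any collapse. A multiple lowest eigenvalue is an obvious obstruction, as the identity Hessian shows. The substantial question concerns a simple, well-separated eigenvalue. Here the best width-independent bound that we know of \cite{ku} requires the gap to be a constant fraction of the entire spectral range, which is very restrictive for ill-conditioned problems.

\paragraph{Our approach and theoretical results.} We find the order of the gap that forces collapse, for every number of terms $N$. We work in the model \eqref{eq:model}, with a positive definite Hessian whose eigenvalues satisfy $\lambda_1<\lambda_2\le\dots\le\lambda_{\max}$. We write $\gamma=\lambda_2/\lambda_1$ and $\kappa=\lambda_{\max}/\lambda_1$, so that $1<\gamma\le\kappa$. Table~\ref{tab} summarizes the answer. For two terms, a gap much larger than $\sqrt{\log\kappa}$ makes the limit nearly rank one, while at a small constant multiple of this gap the limit can have approximate rank linear in the width. For three terms, the threshold rises to $\sqrt\kappa$ and the rank rises to two. For four terms, even $\lambda_1\to0$ with $\lambda_2$ comparable to $\lambda_{\max}$ is compatible with a limit whose singular values are all equal.

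\begin{table}[htb]
\centering\small
\caption{Gap thresholds for the limiting gradient of an $n\times n$ layer, for large $\kappa$. Under the condition in the second column, the energy fraction beyond the rank in the third column tends to zero, uniformly in $n$. The examples exist for infinitely many $n$. The constant $\sfc>0$ is absolute, and $\sfc_n>0$ depends only on $n$.}
\label{tab}
\begin{tabular}{cccl}
\hline
Terms & Sufficient gap & Rank & High-rank example\\
\hline
$1$ & $\gamma>1$ (standard) & $1$ & none\\
$2$ & $\gamma\gg\sqrt{\log\kappa}$ & $1$ & $\gamma\ge\sfc\sqrt{\log\kappa}$, approximate rank $\Omega_\kappa(n)$\\
$3$ & $\gamma\gg\sqrt{\kappa}$ & $2$ & $\gamma\ge\sfc_n\sqrt\kappa$, $n$ equal singular values\\
$4$ & --- & --- & $\gamma\ge\sfc_n\kappa$, $n$ equal singular values\\
$\ge5$ & --- & --- & $\gamma\ge\sfc\kappa$, $n$ equal singular values\\
\hline
\end{tabular}
\end{table}

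Two observations drive the main results. First, the inverse of a two-term Hessian behaves like a sum of about $\log\kappa$ PSD Kronecker products, one for each scale. A weighted trace inequality turns this into the upper bound, and placing an independent random subspace at each scale gives the matching example. Second, every three-term Hessian has a matrix of rank at most two whose Rayleigh quotient is $O(\sqrt{\lambda_1\lambda_{\max}})$, whatever the dimension.

\section{Related Work and Background}

\paragraph{High-rank gradients.} Davis and Drusvyatskiy \cite{dd} show that, in random-feature regression, the ratio of the gradient's nuclear and Frobenius norms can become large after a burn-in period. Thomas \cite{thomas} measures gradient spectra of language models and finds a nearly flat tail. We study a different question, namely the worst possible long-time limit for a given number of terms and a given gap.

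\paragraph{Low-rank eigenvectors and area laws.} Kressner and Uschmajew \cite[Theorem 4]{ku}, adapting Arad, Landau and Vazirani \cite{alv}, prove dimension-free singular value decay for the lowest eigenvector of a sum of $N$ Kronecker products. Their hypothesis is
\[
(N+1)\Big(\frac{1-\theta}{1+\theta}\Big)^2<1,\qquad\text{where }\theta=\frac{\gamma-1}{\kappa-1}.
\]
They do not need PSD factors, but they need $\gamma=\Omega(\kappa)$. In the opposite direction, Aharonov et al.\ \cite{ahl} use quantum expanders to build a gapped operator of bounded Kronecker rank with a high-rank lowest eigenvector. Our five-term example adapts their idea. Their construction is not given as a sum of two or three PSD products, and it does not address the thresholds for these cases. Alhejji and Kelson-Packer \cite{akp} prove a majorization relation for the eigenvalues of a sum of two PSD products.

\paragraph{Systems of subspaces.} A finite-dimensional space with two distinguished subspaces splits into pieces of dimension one. With three subspaces the pieces have dimension at most two, and with four they can be arbitrarily large \cite{gabriel,gp}. This explains the ranks in Table~\ref{tab}, since the kernel of a sum of PSD products consists of the maps between two such systems. Our three- and four-term examples use classical systems from this theory. The theory describes exact kernels, whereas our upper bounds concern positive definite operators and hold uniformly in the dimension.

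\paragraph{Notation.} We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_\op$ for the Euclidean, Frobenius and operator norms. The map $Y\mapsto BYC^\top$ is denoted by $B\otimes C$, and the map $Y\mapsto\ip XY X$ by $XX^*$. The letters $\sC,\sfc$ denote positive constants, which are absolute unless a dependence is indicated.

\section{Setting and Main Results}

\subsection{The Limiting Gradient}

\begin{definition}[$N$-term layer]
An $N$-term layer is a map \eqref{eq:model} on $\R^{n\times m}$ whose Hessian $\cS=\sum_{i=1}^NB_i\otimes C_i$ is positive definite and has a simple smallest eigenvalue. We denote by $X$ an eigenvector for $\lambda_1$ with $\|X\|=1$.
\end{definition}

In \cite{ada,galore} the sum runs over a batch, and carries a factor $1/N$ that we absorb into the coefficients. Terms with the same $B_i$ can be merged. For the squared loss, $N$ may therefore be taken to be the number of distinct Jacobians of the network above the layer, however many samples there are. For instance, a linear layer shared by $N$ tasks with frozen linear heads has $N$ terms.

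\begin{definition}[Tail energy]
For $Y\ne0$ with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let $\tau_r(Y)=\sum_{j>r}\sigma_j^2/\|Y\|^2$. For $\eta\in(0,1)$, the approximate rank $r_\eta(Y)$ is the smallest $r$ with $\tau_r(Y)\le\eta$.
\end{definition}

Thus $r_\eta$ is the rank targeted by the information threshold of AdaRankGrad. Consider gradient descent, $W_{t+1}=W_t+\alpha G_t$ with $G_t=G(W_t)$. The claim of \cite{ada} is that $\tau_1(G_t)\to0$ exponentially. The following standard lemma, a version of the alignment result in \cite{galore}, reduces the question to $X$.

\begin{lem}[Limiting spectrum]\label{lem:limit}
Let $0<\alpha\le1/\lambda_{\max}$ and $\ip{G_0}X\ne0$. Then, for all $r$ and $t$,
\[
\left|\sqrt{\tau_r(G_t)}-\sqrt{\tau_r(X)}\right|\le\Big(\frac{1-\alpha\lambda_2}{1-\alpha\lambda_1}\Big)^t\frac{\|G_0\|}{|\ip{G_0}X|}.
\]
\end{lem}

All proofs are given in Appendix~\ref{sec:proofs}. For $N=1$, the matrix $X$ is the outer product of eigenvectors of $B_1$ and $C_1$, so the limit has rank one.

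\subsection{Two Terms}

\begin{theorem}[Two-term threshold]\label{thm:two}
\leavevmode
\begin{enumerate}
\item[(a)] Every two-term layer satisfies
\[
\tau_1(X)\le\frac{4\sqrt{\lceil2\log_2\kappa\rceil}}{\gamma}.
\]
\item[(b)] For every $g\ge2$ there is a sequence of two-term $n\times n$ layers, with $n\to\infty$, such that $\gamma\ge g$ and $\log\kappa\le\sC g^2$, and with the following property. For every $\eta\in(0,1)$ there is $\sfc_{g,\eta}>0$ such that $\tau_r(X)>\eta$ for all $r\le\sfc_{g,\eta}\,n$.
\end{enumerate}
\end{theorem}

For $g=2$, the condition number in part (b) is bounded by an absolute constant. Since some rank-one matrix is not orthogonal to $X$, we may start with $G_0$ of rank one. Lemma~\ref{lem:limit} then gives $r_\eta(G_0)=1$ and $r_\eta(G_t)=\Omega_\eta(n)$ for all large $t$. Hence training can increase the approximate rank from its smallest value to its largest possible order.

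\subsection{Three Terms}

\begin{theorem}[Three-term threshold]\label{thm:three}
\leavevmode
\begin{enumerate}
\item[(a)] For every three-term layer there is a matrix $Y\neq0$ of rank at most two with
\begin{equation}\label{eq:geo}
\ip Y{\cS Y}\le\sC\sqrt{\lambda_1\lambda_{\max}}\,\|Y\|^2 .
\end{equation}
Consequently, $\tau_2(X)\le\sC\sqrt\kappa/\gamma$.
\item[(b)] There are three-term $2\times2$ layers with arbitrarily large $\kappa$, with $\gamma\ge\sfc\kappa$, and with $X=I/\sqrt2$.
\item[(c)] For every $n=3k+2$, $k\ge1$, there are three-term $n\times n$ layers with arbitrarily large $\kappa$, with $\gamma\ge\sfc_n\sqrt\kappa$, and with $X=I/\sqrt n$.
\end{enumerate}
\end{theorem}

Part (b) shows that the rank in part (a) is optimal. Part (c) shows that the exponent of $\kappa$ is optimal, even if rank two is relaxed to any other fixed rank.

\subsection{Four or More Terms}

\begin{theorem}[No collapse at a linear gap]\label{thm:four}
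For every $N\ge4$ and every odd $n\ge3$, there are $N$-term $n\times n$ layers with arbitrarily large $\kappa$, with $\gamma\ge\sfc_n\kappa$, and with $X=I/\sqrt n$. For $N\ge5$, there is an infinite set of widths $n$ for which the same holds with an absolute constant in place of $\sfc_n$.
\end{theorem}

Let us spell out the sense in which these results are sharp. Fix $r\ge2$, and put $\gamma_2=\sqrt{\log2\kappa}$, $\gamma_3=\sqrt\kappa$, and $\gamma_N=\kappa$ for $N\ge4$. For $N=2,3$, the condition $\gamma/\gamma_N\to\infty$ implies $\tau_r(X)\to0$. For every $N\ge2$, there are layers with $\kappa\to\infty$, $\gamma\ge\sfc_r\gamma_N$ and $\tau_r(X)\ge1/2$. In particular, the linear order of the gap in \cite{ku} can be improved for PSD factors exactly when $N\le3$.

\section{Examples}\label{sec:examples}

\subsection{Random Subspaces at Many Scales}\label{sec:random}
The layers in Theorem~\ref{thm:two}(b) are built as follows. Take integers $k$ and $d$, and put $K=k^2$ and $n=Kd$. Let $Z\in\R^{kd\times n}$ have independent $\mathcal N(0,1/(kd))$ entries, and set
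\[
F=(Z^\top Z)^{1/2}+k^{-1/2}I,\qquad\Lambda=\operatorname{diag}(2I_d,4I_d,\dots,2^KI_d).
\]
The Hessian is
\begin{equation}\label{eq:random}
\cS=\tfrac12(B\otimes C+C\otimes B),\qquad B=F^{-1}\Lambda F^{-1},\quad C=F^{-1}\Lambda^{-1}F^{-1}.
\end{equation}
Its condition number is $e^{O(K)}$. We will show that, with positive probability, $\cS^{-1}$ has one eigenvalue of order $\sqrt K$, while all the others are $O(1)$.

\subsection{Rigid Chains of Subspaces}
The remaining examples share one construction. For each $i\le N$, take a chain of $p-1$ nested subspaces of $\R^n$. Let $\Pi_{i,0},\dots,\Pi_{i,p-1}$ be the orthogonal projectors onto its successive differences, starting with the smallest subspace and ending with the complement of the largest. Define
\[
\mathcal D(Y)=\sum_{i=1}^N\sum_{a>b}\|\Pi_{i,a}Y\Pi_{i,b}\|^2,\qquad
\mu=\min\{\mathcal D(Y):\tr Y=0,\ \|Y\|=1\}.
\]
We have $\mathcal D(Y)=0$ exactly when $Y$ preserves all the subspaces. Hence $\mu>0$ exactly when only scalar matrices do so.

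\begin{lem}[Rigid chains]\label{lem:chains}
Suppose that $\mu>0$ and $h>\max\{1,N/\mu\}$. The factors $B_i=\sum_ah^a\Pi_{i,a}$ and $C_i=B_i^{-1}$ define an $N$-term layer with $X=I/\sqrt n$ and $\mu h/N\le\gamma\le\kappa\le h^{p-1}$.
\end{lem}

\subsection{Realization by ReLU Networks}
All our examples have positive definite factors. They therefore occur exactly, and for all time, in the training of a reversible network.

\begin{prop}[Realization]\label{prop:relu}
Let $n\ge2$, let $B_i,C_i\in\R^{n\times n}$ be positive definite, and let $\bar G\ne0$. There are a bias-free ReLU network $\phi$ and $Nn$ labeled samples with the following property. Train $W$ in $x\mapsto\phi(Wx)$ by full-batch gradient descent on the squared loss, from $W_0=I$, with $0<\alpha\le1/\lambda_{\max}$. Then \eqref{eq:model} holds with the given $B_i,C_i$ at every iterate, and $G_0$ is a positive multiple of $\bar G$.
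\end{prop}

\section{Discussion}
We determined, up to constant factors, which spectral gaps force the gradient of a reversible layer to collapse. The rank-one claim of \cite{ada} holds approximately for two terms under a mild gap, and has a rank-two analogue for three terms under a much stronger one. For more terms, neither reversibility nor a gap of order $o(\kappa)$ is enough. An explanation of the rank decay observed in practice must therefore use further properties of the data or the architecture.

Our results are worst-case statements about plain gradient descent with fixed coefficients, which is the setting of the argument in \cite{ada}. They do not describe mini-batch noise or the projected Adam iterates, and they do not contradict the experiments reported there. Two quantitative questions remain. We do not know the best dependence of $\sfc_n$ on $n$ for three and four terms. We also do not know the exact order of the tail energy far above the thresholds.

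\begin{thebibliography}{99}\small
\bibitem{ahl} D. Aharonov, A. W. Harrow, Z. Landau, D. Nagaj, M. Szegedy, and U. Vazirani. Local tests of global entanglement and a counterexample to the generalized area law. \emph{FOCS}, 2014. arXiv:1410.0951.
\bibitem{akp} M. A. Alhejji and C. Kelson-Packer. A majorization relation for a sum of two tensor products of positive semidefinite operators. arXiv:2607.07913, 2026.
\bibitem{ad} W. N. Anderson and R. J. Duffin. Series and parallel addition of matrices. \emph{J. Math. Anal. Appl.}, 26, 1969.
\bibitem{alv} I. Arad, Z. Landau, and U. Vazirani. Improved one-dimensional area law for frustration-free systems. \emph{Phys. Rev. B}, 85:195145, 2012.
\bibitem{bhv} B. Bekka, P. de la Harpe, and A. Valette. \emph{Kazhdan's Property (T)}. Cambridge University Press, 2008.
\bibitem{buch} A. Buchholz. Operator Khintchine inequality in non-commutative probability. \emph{Math. Ann.}, 319, 2001.
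\bibitem{cw} K. Chen and L.-A. Wu. A matrix realignment method for recognizing entanglement. \emph{Quantum Inf. Comput.}, 3, 2003.
\bibitem{dd} D. Davis and D. Drusvyatskiy. When do spectral gradient updates help in deep learning? arXiv:2512.04299, 2025.
\bibitem{gabriel} P. Gabriel. Unzerlegbare Darstellungen I. \emph{Manuscripta Math.}, 6, 1972.
\bibitem{gp} I. M. Gelfand and V. A. Ponomarev. Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space. \emph{Colloq. Math. Soc. J\'anos Bolyai}, 5, 1972.
\bibitem{gras} L. Grasedyck. Existence and computation of low Kronecker-rank approximations for large linear systems of tensor product structure. \emph{Computing}, 72, 2004.
\bibitem{ht} U. Haagerup and S. Thorbj{\o}rnsen. Random matrices and $K$-theory for exact $C^*$-algebras. \emph{Doc. Math.}, 4, 1999.
\bibitem{harrow} A. W. Harrow. Quantum expanders from any classical Cayley graph expander. \emph{Quantum Inf. Comput.}, 8, 2008.
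\bibitem{lora} E. J. Hu et al. LoRA: Low-rank adaptation of large language models. \emph{ICLR}, 2022.
\bibitem{ku} D. Kressner and A. Uschmajew. On low-rank approximability of solutions to high-dimensional operator equations and eigenvalue problems. \emph{Linear Algebra Appl.}, 493, 2016. arXiv:1406.7026.
\bibitem{peres} A. Peres. Separability criterion for density matrices. \emph{Phys. Rev. Lett.}, 77, 1996.
\bibitem{pisier} G. Pisier. Quantum expanders and geometry of operator spaces. \emph{J. Eur. Math. Soc.}, 16, 2014.
\bibitem{ada} Y. Refael, J. Svirsky, B. Shustin, W. Huleihel, and O. Lindenbaum. AdaRankGrad: Adaptive gradient-rank and moments for memory-efficient LLMs training and fine-tuning. arXiv:2410.17881, 2024.
\bibitem{thomas} N. Thomas. No subspace to track: Non-identifiability and optimizer state in low-rank training. arXiv:2607.05872, 2026.
\bibitem{versh} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
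\bibitem{galore} J. Zhao, Z. Zhang, B. Chen, Z. Wang, A. Anandkumar, and Y. Tian. GaLore: Memory-efficient LLM training by gradient low-rank projection. \emph{ICML}, 2024.
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

We use the Eckart--Young theorem in the form
\begin{equation}\label{eq:ey}
1-\tau_r(M)=\max\left\{\ip MY^2/\|M\|^2:\ \operatorname{rank}Y\le r,\ \|Y\|=1\right\}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:limit}}
We have $G_t=(I-\alpha\cS)^tG_0$. The component along $X$ is multiplied by $1-\alpha\lambda_1>0$ at each step, and the norm of the orthogonal component by at most $1-\alpha\lambda_2$. The tangent of the angle between the lines spanned by $G_t$ and $X$ is thus at most the stated bound. By \eqref{eq:ey}, $\sqrt{\tau_r(M)}$ is the sine of the smallest angle between $M$ and a matrix of rank at most $r$. The triangle inequality for angles finishes the proof.\qed

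\subsection{Proof of Theorem~\ref{thm:two}(a)}
Let $\cT=\lambda_1\cS^{-1}$. Then $\cT=XX^*+\cT_0$ with $0\preceq\cT_0\preceq I/\gamma$. Let $X=\sum_j\sigma_ju_jv_j^\top$ be an SVD. We may assume that $\sigma_2>0$.

\paragraph{Step 1: a short approximation of the inverse.} Put $K=\lceil2\log_2\kappa\rceil$. We claim that there are PSD matrices $P_k,Q_k$ with
\begin{equation}\label{eq:short}
\tfrac12\cT\preceq\hat\cT\preceq\cT,\qquad\text{where }\hat\cT=\sum_{k=1}^KP_k\otimes Q_k .
\end{equation}
Approximations of this kind are classical for Sylvester operators \cite{gras}. We give a direct proof in terms of the condition number of $\cS$ itself.

Since $\cS\succ0$, both $B_1+B_2$ and $C_1+C_2$ are positive definite. Hence there is a basis $(p_i)$ of unit vectors that is orthogonal for both forms $B_1,B_2$, and a similar basis $(q_j)$ for $C_1,C_2$. The matrices $p_iq_j^\top$ form an $\cS$-orthogonal basis, so
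\begin{equation}\label{eq:inverse}
\cT=\lambda_1\sum_{i,j}\frac{p_ip_i^\top\otimes q_jq_j^\top}{E_{ij}},\qquad
E_{ij}=\ip{p_iq_j^\top}{\cS(p_iq_j^\top)}\in[\lambda_1,\lambda_{\max}].
\end{equation}
The number $E_{ij}$ is the inner product of $(p_i^\top B_1p_i,\,p_i^\top B_2p_i)$ with the vector $\xi_j=(q_j^\top C_1q_j,\,q_j^\top C_2q_j)$, which lies in the nonnegative quadrant. Let $\xi_{j_-}$ and $\xi_{j_+}$ have the smallest and the largest polar angle. Then $\xi_j=s_j\xi_{j_-}+t_j\xi_{j_+}$ with $s_j,t_j\ge0$, and
\[
E_{ij}=E_{ij_-}(s_j+t_j\rho_i),\qquad\rho_i=E_{ij_+}/E_{ij_-}\in[1/\kappa,\kappa].
\]
Round each $\rho_i$ up to the nearest number $2^k/\kappa$ with $1\le k\le K$. This multiplies each $E_{ij}$ by a factor in $[1,2]$. For the indices $i$ with a common $k$, the rounded $E_{ij}$ is a function of $i$ times a function of $j$. Grouping \eqref{eq:inverse} by $k$ gives \eqref{eq:short}.

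\paragraph{Step 2: the second singular value.} The factors in \eqref{eq:inverse} are symmetric, so $\cT$ is invariant under partial transposition (compare \cite{peres}). In particular,
\[
\ip{u_1v_1^\top}{\cT(u_2v_2^\top)}=\ip{u_1v_2^\top}{\cT(u_2v_1^\top)}.
\]
The operator $XX^*$ contributes $\sigma_1\sigma_2$ to the left side and zero to the right side. Each side pairs two orthonormal matrices, and $\|\cT_0-I/(2\gamma)\|_\op\le1/(2\gamma)$. So $\cT_0$ contributes at most $1/(2\gamma)$ in absolute value to each side, and
\begin{equation}\label{eq:s2}
\sigma_2^2\le\sigma_1\sigma_2\le1/\gamma .
\end{equation}

\paragraph{Step 3: the whole tail.} We use a weighted form of matrix realignment \cite{cw}. Let $X'=X-\sigma_1u_1v_1^\top$, with thin SVD $U\Sigma V^\top$, and let $\tau=\|X'\|^2=\tau_1(X)$. Define $J=U\Sigma^{1/2}\otimes V\Sigma^{1/2}$. Then $J^*\hat\cT J=\sum_k\tilde P_k\otimes\tilde Q_k$, where
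\[
\tilde P_k=\Sigma^{1/2}U^\top P_kU\Sigma^{1/2},\qquad\tilde Q_k=\Sigma^{1/2}V^\top Q_kV\Sigma^{1/2}.
\]
The square matrix $M=\sum_k\operatorname{vec}(\tilde P_k)\operatorname{vec}(\tilde Q_k)^\top$ has rank at most $K$, and its entries are a rearrangement of those of $J^*\hat\cT J$. By \eqref{eq:short},
\[
\tr M=\sum_k\tr(\tilde P_k\tilde Q_k)=\ip{X'}{\hat\cT X'}\ge\tfrac12\ip{X'}X^2=\tfrac12\tau^2 .
\]
On the other hand, $\hat\cT\preceq XX^*+I/\gamma$, and the Frobenius norm is monotone on PSD operators. Since $J^*X=\Sigma^2$ and $J^*J=\Sigma\otimes\Sigma$, we obtain from \eqref{eq:s2} that
\[
\|M\|=\|J^*\hat\cT J\|\le\|\Sigma^2\|^2+\frac{\|\Sigma\otimes\Sigma\|}\gamma=\sum_{j\ge2}\sigma_j^4+\frac\tau\gamma\le\frac{2\tau}\gamma .
\]
The inequality $\tr M\le\sqrt K\|M\|$ now gives $\tau\le4\sqrt K/\gamma$.\qed

\subsection{Proof of Theorem~\ref{thm:two}(b)}
We use the construction of Section~\ref{sec:random}, with $k$ chosen below and $d$ sufficiently large in terms of $k$. Recall that the operator norm of a $p\times q$ standard Gaussian matrix has mean at most $\sqrt p+\sqrt q$, and exceeds its mean by $t$ with probability at most $e^{-t^2/2}$; see, e.g., \cite{versh}.

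Let $\Delta$ be the inverse of $\frac12(\Lambda\otimes\Lambda^{-1}+\Lambda^{-1}\otimes\Lambda)$. It multiplies the $(a,b)$th $d\times d$ block of a matrix by
\[
w_{ab}=\frac2{2^{a-b}+2^{b-a}}\in[2^{-K},1],\qquad\text{where }w_{aa}=1,\quad\sum_bw_{ab}\le5 .
\]
If $\Pi_a$ is the projector onto the $a$th block of coordinates and $D_a=\sum_b\sqrt{w_{ab}}\,\Pi_b$, then
\begin{equation}\label{eq:delta}
\Delta^{1/2}=\sum_{a=1}^K\Pi_a\otimes D_a,\qquad\Delta=\sum_{a=1}^K\Pi_a\otimes D_a^2 .
\end{equation}
The operator \eqref{eq:random} satisfies $\cS^{-1}=\Phi\Phi^*$, with $\Phi=(F\otimes F)\Delta^{1/2}$.

\paragraph{Step 1: concentration.} Let $\Psi=(Z\otimes Z)\Delta^{1/2}$. Its mean is the rank-one operator
\[
(\E\Psi)(Y)=\frac{\tr Y}{kd}I_{kd}=\sqrt k\,\Big\langle\frac{I_n}{\sqrt n},Y\Big\rangle\frac{I_{kd}}{\sqrt{kd}}.
\]
We show that $\E\|\Psi-\E\Psi\|_\op\le\sC_1$ by the decoupling method used for random quantum expanders \cite{pisier}. Let $Z'$ be an independent copy of $Z$. Then $U=(Z+Z')/\sqrt2$ and $V=(Z-Z')/\sqrt2$ are independent copies of $Z$, and $Z\otimes Z-Z'\otimes Z'=U\otimes V+V\otimes U$. By Jensen's inequality,
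\[
\E\|\Psi-\E\Psi\|_\op\le2\,\E\|(U\otimes V)\Delta^{1/2}\|_\op .
\]
Write the $d\times d$ blocks of $U$ as $k^{-1/2}\Gamma_{sa}$, for $s\le k$ and $a\le K$. The entries of the $\Gamma_{sa}$ are independent $\mathcal N(0,1/d)$ variables. Up to the order of the tensor factors,
\[
(U\otimes V)\Delta^{1/2}=\sum_{s,a}M_{sa}\otimes\Gamma_{sa},\qquad M_{sa}=k^{-1/2}E_{sa}\otimes VD_a,
\]
where $E_{sa}$ are the $k\times K$ matrix units. Let $V_b\in\R^{kd\times d}$ be the column blocks of $V$. Then
\begin{align*}
\Big\|\sum_{s,a}M_{sa}M_{sa}^\top\Big\|_\op&=\frac1k\Big\|\sum_aVD_a^2V^\top\Big\|_\op\le\frac5k\|V\|_\op^2,\\
\Big\|\sum_{s,a}M_{sa}^\top M_{sa}\Big\|_\op&=\max_a\Big\|\sum_bw_{ab}V_bV_b^\top\Big\|_\op\le5\max_b\|V_b\|_\op^2 .
\end{align*}
We have $\E\|V\|_\op\le2\sqrt k$, and $\E\max_b\|V_b\|_\op\le3$ for large $d$. Applying Lemma~\ref{lem:gauss} below, conditionally on $V$, proves the bound with an absolute constant $\sC_1$.

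\paragraph{Step 2: the gap.} By Markov's inequality, we can fix $Z$ of full row rank with $\|Z\|_\op\le6\sqrt k$ and $\|\Psi-\E\Psi\|_\op\le3\sC_1$. The polar decomposition gives $(Z^\top Z)^{1/2}=O^\top Z$, with $OO^\top=I_{kd}$. Since $F=O^\top Z+k^{-1/2}I$, we have $\|\Phi-(O^\top\otimes O^\top)\Psi\|_\op\le13$. Hence $\Phi$ is within $\sC_2=3\sC_1+13$, in operator norm, of the map
\[
Y\mapsto\sqrt k\,\ip{I_n/\sqrt n}Y\,X_0,\qquad X_0=\frac{O^\top O}{\sqrt{kd}},\quad\|X_0\|=1 .
\]
The largest singular value of $\Phi$ is therefore at least $\sqrt k-\sC_2$, and the second is at most $\sC_2$. Choose $k=\lceil16\sC_2^2g\rceil$. Then $\lambda_1$ is simple and $\gamma\ge g$. As $X$ is the top left singular vector of $\Phi$,
\[
\sqrt k-\sC_2\le\|\Phi^*X\|\le\sqrt k\,|\ip X{X_0}|+\sC_2,
\]
so $|\ip X{X_0}|\ge1/2$. The condition number of $F$ is at most $6k+1$. Thus $\kappa\le(6k+1)^42^{k^2}$, which gives $\log\kappa\le\sC g^2$.

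\paragraph{Step 3: the rank.} Let $\cT=\lambda_1\cS^{-1}$, so that $\|\cT\|_\op=1$ and $\|\cT^t-XX^*\|_\op\le g^{-t}$. By \eqref{eq:delta}, $\cT$ multiplies the rank of a matrix by at most $K$. If $\|Y\|=1$ and $\operatorname{rank}Y\le r$, then $\cT^tY$ has nuclear norm at most $\sqrt{K^tr}$. Since $\|X_0\|_\op=\sqrt{k/n}$,
\[
\tfrac12|\ip XY|\le|\ip{X_0}{\cT^tY}|+g^{-t}\le\sqrt{kK^tr/n}+g^{-t}.
\]
Choose $t$ with $g^{-t}<\sqrt{1-\eta}/4$, and put $\sfc_{g,\eta}=(1-\eta)/(16kK^t)$. For $r\le\sfc_{g,\eta}n$ we get $\ip XY^2<1-\eta$, and \eqref{eq:ey} gives $\tau_r(X)>\eta$.\qed

\medskip
It remains to justify the Gaussian estimate. It is a version of a bound of Haagerup and Thorbj{\o}rnsen \cite{ht}, and the pairing inequality in its proof appears in \cite{ht,buch}.

\begin{lem}[Gaussian blocks]\label{lem:gauss}
Let $M_j$ be finitely many $p\times q$ matrices, with $p\le e^d$. Suppose that $\sum_jM_jM_j^\top$ and $\sum_jM_j^\top M_j$ have operator norm at most $\sigma^2$. If $\Gamma_j$ are independent $d\times d$ matrices with independent $\mathcal N(0,1/d)$ entries, then $H=\sum_jM_j\otimes\Gamma_j$ satisfies $\E\|H\|_\op\le\sC\sigma$.
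\end{lem}
\begin{proof}
Wick's formula gives $\E\tr(HH^\top)^d=\sum_\pi g_\pi\tr M_\pi$, where $\pi$ runs over the pairings of $2d$ positions. Here $g_\pi\ge0$ is the contribution of $\pi$ to $\E\tr(\Gamma_1\Gamma_1^\top)^d$. The matrix $M_\pi$ is the sum of $M_{j_1}M_{j_2}^\top\cdots M_{j_{2d}}^\top$ over all indices that are constant on each pair.

Read this product from right to left. At the first position of a pair, apply the map $v\mapsto\sum_jM_jv\otimes e_j$, which records the index in a new tensor factor. At the second position, apply $v\otimes e_j\mapsto M_jv$, which removes that factor. Use $M_j^\top$ in place of $M_j$ at even positions. This writes $M_\pi$ as a product of $2d$ maps of norm at most $\sigma$, so $|\tr M_\pi|\le p\sigma^{2d}$. Therefore
\[
\E\|H\|_\op^{2d}\le pd\,\sigma^{2d}\,\E\|\Gamma_1\|_\op^{2d}\le(\sC\sigma)^{2d},
\]
where the last step uses the Gaussian tail bound and $pd\le e^{2d}$.
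\end{proof}

\subsection{Proof of Theorem~\ref{thm:three}(a)}
For $\|Y\|=1$ we have $\ip Y{\cS Y}\ge\lambda_2(1-\ip XY^2)$. The tail bound thus follows from \eqref{eq:geo} and \eqref{eq:ey}, and it suffices to prove \eqref{eq:geo}.

Normalize $\lambda_{\max}=1$. Since $B_i\otimes C_i\preceq\cS$, we can rescale each pair of factors so that $b_i=B_i^{1/2}$ and $c_i=C_i^{1/2}$ are contractions. Let $\eps^2=\lambda_1$, and let $\delta^2$ be the smallest Rayleigh quotient of a matrix of rank at most two. Then $\|b_iXc_i\|\le\eps$ for all $i$, and
\begin{equation}\label{eq:star}
\delta\|Y\|\le\sum_{i=1}^3\|b_iYc_i\|\qquad\text{whenever }\operatorname{rank}Y\le2 .
\end{equation}
We must show that $\delta^2\le\sC\eps$. Suppose that no such constant exists. Then there is a sequence of layers, of arbitrary dimensions, with $\eps=o(\delta^2)$. We will contradict \eqref{eq:star}. The symbols $o(\cdot)$, $\lesssim$ and $\asymp$ refer to this sequence, and we pass to subsequences whenever needed. The setting is symmetric under relabeling the terms, and under transposition, which exchanges $b_i$ and $c_i$. We first prepare three tools.

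\paragraph{Coercive sets.} Call $J\subseteq\{1,2,3\}$ \emph{left-coercive} if the smallest eigenvalue of $\sum_{i\in J}B_i$ is $\gtrsim\delta^2$. After passing to a subsequence, this eigenvalue is $o(\delta^2)$ for every other $J$. Define \emph{right-coercive} sets in the same way, using the $C_i$. Then
\begin{equation}\label{eq:dich}
J\text{ is left-coercive, or its complement is right-coercive.}
\end{equation}
Indeed, otherwise there are unit vectors $e,f$ with $|b_ie|=o(\delta)$ for $i\in J$ and $|c_if|=o(\delta)$ for $i\notin J$, and $ef^\top$ violates \eqref{eq:star}. Also, since $\|X\|=1$, a set $J$ with $\|Xc_i\|=o(\delta)$ for all $i\in J$ is not right-coercive.

\paragraph{Splitting $X$.} Suppose that a pair $\{i,j\}$ is coercive on both sides. Put $R=(C_i+C_j)^{-1}$, $X_{ij}=XC_iR$ and $X_{ji}=XC_jR$, so that $X=X_{ij}+X_{ji}$. The matrices $c_iR^{1/2}$ and $c_jR^{1/2}$ are contractions, and $\|R^{1/2}\|_\op\lesssim1/\delta$. From $b_iX_{ij}=(b_iXc_i)c_iR$ and $b_jX_{ij}c_j=b_jXc_j-b_jX_{ji}c_j$, we get
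\begin{equation}\label{eq:split1}
\|b_iX_{ij}c_i\|\le\eps,\qquad\|b_iX_{ij}c_j\|\le\eps,\qquad\|b_jX_{ij}c_j\|\le2\eps,
\end{equation}
and also
\begin{equation}\label{eq:split2}
\|b_iX_{ij}\|\lesssim\eps/\delta=o(\delta),\qquad\|X_{ij}c_j\|\lesssim\eps/\delta=o(\delta).
\end{equation}
The last bound follows from the last two inequalities in \eqref{eq:split1} and left-coercivity. The same bounds hold with $i$ and $j$ exchanged.

\paragraph{Test matrices.} A \emph{left triple} consists of vectors with $e_1+e_2+e_3=0$ and $|b_ie_i|=o(\delta)$ for all $i$. A \emph{right triple} satisfies $f_1+f_2+f_3=0$ and $|c_if_i|=o(\delta)$. By Lemma~\ref{lem:sample} below, three matrices with these properties yield a triple of vectors with comparable norms. Given a left and a right triple, set
\[
Y=e_1f_2^\top-e_2f_1^\top=e_2f_3^\top-e_3f_2^\top=e_3f_1^\top-e_1f_3^\top .
\]
For $j\ne i$ we have $Y=\pm(e_if_j^\top-e_jf_i^\top)$, and hence
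\begin{equation}\label{eq:R1}
\|b_iYc_i\|\le|b_ie_i|\,|c_if_j|+|b_ie_j|\,|c_if_i| .
\end{equation}
Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto $e_i$ and $f_i$. Then $Y=\Pi Y+(I-\Pi)Y\Pi'$, so
\begin{equation}\label{eq:R2}
\|b_iYc_i\|\le\Big(\frac{|b_ie_i|}{|e_i|}+\frac{|c_if_i|}{|f_i|}\Big)\|Y\|=o(\delta)\|Y\|\qquad\text{if }|e_i|,|f_i|\gtrsim1 .
\end{equation}

\paragraph{Case 1: all pairs are coercive on both sides.} All six matrices $X_{ij}$ are defined. Let $\mu_i=\max_j\|X_{ij}\|$ and $\nu_j=\max_i\|X_{ij}\|$. The block matrices
\begin{align*}
E_1&=[\,X_{12}-X_{13},\ \ -X_{12},\ \ X_{13}\,],\\
E_2&=[\,X_{21},\ \ X_{23}-X_{21},\ \ -X_{23}\,],\\
E_3&=[\,-X_{31},\ \ X_{32},\ \ X_{31}-X_{32}\,]
\end{align*}
sum to zero, and satisfy $\|E_i\|\asymp\mu_i$ and $\|b_iE_i\|=o(\delta)$. They yield a left triple with $|e_i|\asymp\mu_i$. Replacing each $X_{ij}$ by $X_{ji}^\top$ yields a right triple with $|f_i|\asymp\nu_i$.

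If all $\mu_i$ and $\nu_i$ are $\gtrsim1$, then \eqref{eq:R2} applies to every $i$. The vectors $e_1,e_2$ are not parallel, because $\{1,2\}$ is left-coercive. So $Y\neq0$, which contradicts \eqref{eq:star}.

Otherwise one of these six numbers is $o(1)$. The relations $X=X_{ij}+X_{ji}$ and \eqref{eq:split2} are symmetric under transposition and relabeling, so we may assume that $\mu_3=o(1)$. Then $X_{13}$ and $X_{23}$ are within $o(1)$ of $X$, and $\nu_3\asymp1$. Since $X_{12}+X_{21}=X$, both $\mu_1$ and $\mu_2$ are comparable to $L=\max_{i\ne j}\|X_{ij}\|$. It follows that $\|Y\|\ge|e_1||f_3|-|e_3||f_1|\gtrsim L$. But \eqref{eq:R1} gives $\|b_iYc_i\|=o(\delta)L$ for every $i$, again contradicting \eqref{eq:star}.

\paragraph{Case 2: some pair is not coercive on some side.} By symmetry, assume that $\{2,3\}$ is not right-coercive. By \eqref{eq:dich}, $\{1\}$ is left-coercive, so $\|Xc_1\|\lesssim\eps/\delta=o(\delta)$. Hence $\{1\}$ is not right-coercive, and $\{2,3\}$ is left-coercive.

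We claim that $\{1,2\}$ is right-coercive. If not, then $\{3\}$ is left-coercive and $\|Xc_3\|=o(\delta)$. Then $\{1,3\}$ is not right-coercive, so $\{2\}$ is left-coercive and $\|Xc_2\|=o(\delta)$. Thus $\{1,2,3\}$ is not right-coercive, contradicting \eqref{eq:dich} for $J=\emptyset$. The same argument applies to $\{1,3\}$. Both pairs are therefore coercive on both sides, and
\[
X=X_{12}+X_{21}=X_{13}+X_{31}.
\]
Since $\{1\}$ is left-coercive, \eqref{eq:split1} and \eqref{eq:split2} give
\begin{equation}\label{eq:small}
\|X_{1j}\|\lesssim\eps/\delta^2=o(1),\qquad\|X_{1j}c_1\|\lesssim\eps/\delta=o(\delta),\qquad j=2,3 .
\end{equation}
Put $Z=X_{21}-X_{31}=X_{13}-X_{12}$. The matrices $(-Z,X_{21},-X_{31})$ yield a left triple with
\[
|e_1|=o(1),\qquad|e_2|\asymp|e_3|\asymp1 .
\]

The natural candidate for a right triple is $(Z,X_{12},-X_{13})$. These matrices are too small, so we reweight them. Let $s^2$ be the smallest eigenvalue of $B_2+B_3$, so that $\delta\lesssim s\le\sqrt2$. Put $H_j=B_j+s^2I$ for $j=2,3$, and let $D=(H_2^{-1}+H_3^{-1})^{-1}$ be their parallel sum \cite{ad}. As $D\preceq H_j$, every matrix $M$ satisfies
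\begin{equation}\label{eq:D}
\|D^{1/2}M\|\le\|b_jM\|+s\|M\|,\qquad j=2,3 .
\end{equation}

We claim that $\zeta=\|D^{1/2}Z\|\gtrsim s$. The matrices $Z_j=H_j^{-1}DZ$ satisfy
\[
Z_2+Z_3=Z,\qquad\|H_2^{1/2}Z_2\|^2+\|H_3^{1/2}Z_3\|^2=\zeta^2 .
\]
If $\zeta=o(s)$, then $\|Z_j\|=o(1)$ and $\|b_jZ_j\|=o(s)$. The matrix $\tilde X=X_{21}-Z_2=X_{31}+Z_3$ then has norm $1+o(1)$, while $\|b_2\tilde X\|$ and $\|b_3\tilde X\|$ are $o(s)$ by \eqref{eq:split2}. This contradicts the definition of $s$, and proves the claim.

For $j=2,3$, apply \eqref{eq:D} to $M=X_{j1}c_1$ and to $M=X_{1j}c_j$. By \eqref{eq:split1} and \eqref{eq:split2}, in both cases
\[
\zeta^{-1}\|D^{1/2}M\|\lesssim\frac{\eps+s\eps/\delta}s=o(\delta).
\]
Hence the transposes of $\zeta^{-1}D^{1/2}(Z,X_{12},-X_{13})$ yield a right triple. When applying Lemma~\ref{lem:sample}, we also include the matrix that defines $c_1f_2$. By \eqref{eq:small}, we obtain
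\begin{equation}\label{eq:f}
|f_1|\asymp1,\qquad|f_2|=o(1/s),\qquad|c_1f_2|=o(\delta/s).
\end{equation}

Next we bound $\|Y\|$ from below. Take a unit vector $e$ with $|b_2e|,|b_3e|\le s$. Applying \eqref{eq:star} to $ef_1^\top$ shows that $|c_jf_1|\gtrsim\delta/s$ for some $j\in\{2,3\}$. For this $j$,
\[
\|Y\|\ge\|Yc_j\|\ge|e_j||c_jf_1|-|e_1||c_jf_j|\gtrsim\delta/s .
\]

Finally, we estimate the three terms in \eqref{eq:star}. From $b_1Y=b_1e_1f_2^\top-b_1e_2f_1^\top$ and \eqref{eq:f}, we get $|b_1e_2|\lesssim\|Y\|+o(\delta/s)\lesssim\|Y\|$. We also have $|c_1f_2|\lesssim\|Y\|$. So \eqref{eq:R1} gives $\|b_1Yc_1\|=o(\delta)\|Y\|$. Now let $i\in\{2,3\}$. If $|f_i|\ge1$, then \eqref{eq:R2} applies. If $|f_i|<1$, then $\|Y\|\ge|e_i||f_1|-|e_1||f_i|\gtrsim1$, and \eqref{eq:R1} with $j=1$ gives $\|b_iYc_i\|=o(\delta)$. All three terms are therefore $o(\delta)\|Y\|$, with $Y\ne0$. This contradicts \eqref{eq:star} and completes the proof.\qed

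\begin{lem}[From matrices to vectors]\label{lem:sample}
Let $M_1,\dots,M_\ell$ have the same number of columns. There is a vector $\omega$ with $\sfc_\ell\|M_j\|\le|M_j\omega|\le\sC_\ell\|M_j\|$ for all $j$.
\end{lem}
\begin{proof}
Let $\omega$ be standard Gaussian, and let $M$ have singular values $\sigma_i$ with $\|M\|=1$. Markov's inequality gives $\mathbb P(|M\omega|^2\ge1/t)\le t$ and
\[
\mathbb P(|M\omega|^2\le t)\le e\,\E e^{-|M\omega|^2/t}=e\prod_i(1+2\sigma_i^2/t)^{-1/2}\le e\sqrt{t/2}.
\]
Take $t$ small in terms of $\ell$, and use a union bound over the nonzero $M_j$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:chains}, Theorem~\ref{thm:three}(b,c), and Theorem~\ref{thm:four}}

\paragraph{Lemma~\ref{lem:chains}.} We have $\cS(I)=NI$ and
\[
\ip Y{\cS Y}=\sum_i\sum_{a,b}h^{a-b}\|\Pi_{i,a}Y\Pi_{i,b}\|^2 .
\]
This is at most $Nh^{p-1}\|Y\|^2$. For traceless $Y\ne0$, it is at least $h\mathcal D(Y)\ge\mu h\|Y\|^2>N\|Y\|^2$. Hence $\lambda_1=N$ is simple, $\lambda_2\ge\mu h$, and $\lambda_{\max}\le Nh^{p-1}$, as claimed.

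Letting $h\to\infty$ gives layers with $\kappa\to\infty$ and $\gamma\ge(\mu/N)\kappa^{1/(p-1)}$. It remains to exhibit chains with $\mu>0$. The number of terms can then be increased without changing $\cS$, by splitting a term into equal parts.

\paragraph{Three lines ($N=3$, $p=2$).} A map of $\R^2$ that preserves three distinct lines is scalar. This proves Theorem~\ref{thm:three}(b).

\paragraph{Four subspaces ($N=4$, $p=2$).} Let $\mathcal P_k$ be the space of polynomials in $x$ of degree less than $k$. In $\mathcal P_k\oplus\mathcal P_{k+1}$, which has dimension $2k+1$, take the two summands and the subspaces $\{(a,a):a\in\mathcal P_k\}$ and $\{(a,xa):a\in\mathcal P_k\}$. A map that preserves all four has the form $Y_1\oplus Y_2$, with
\begin{equation}\label{eq:kron}
Y_2a=Y_1a,\qquad Y_2(xa)=xY_1a\qquad(a\in\mathcal P_k).
\end{equation}
Then $Y_2(x^j)=x^jY_2(1)$ for $j\le k$. As $x^kY_2(1)$ has degree at most $k$, the polynomial $Y_2(1)$ is constant. So the map is scalar, which proves the first part of Theorem~\ref{thm:four}.

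\paragraph{Three chains ($N=3$, $p=3$).} Let $V_1\oplus V_2\oplus V_3=\mathcal P_k\oplus\mathcal P_{k+1}\oplus\mathcal P_{k+1}$, which has dimension $3k+2$. Take the chains
\[
V_1\subset V_1\oplus V_2,\qquad V_3\subset V_2\oplus V_3,\qquad\{(a,a,xa)\}\subset\{(a,b,c):b-c=a-xa\}.
\]
A map that preserves the first two chains preserves each $V_i$, so it has the form $Y_1\oplus Y_2\oplus Y_3$. Applying it to $(0,b,b)$, which lies in the last subspace, gives $Y_2=Y_3$. Preserving $\{(a,a,xa)\}$ then gives \eqref{eq:kron}, so the map is scalar. This proves Theorem~\ref{thm:three}(c).

\paragraph{Five subspaces ($N=5$, $p=2$).} For infinitely many $d$, there are orthogonal $d\times d$ matrices $U_1,U_2$ such that
\begin{equation}\label{eq:exp}
\max_{j=1,2}\|U_jM-MU_j\|\ge\sfc\|M\|\qquad\text{for all traceless }M .
\end{equation}
This is a standard construction of quantum expanders (compare \cite{harrow}), which we recall. The group $\mathrm{SL}_3(\mathbb Z)$ is generated by an elementary matrix and a cyclic permutation matrix, and it has property (T) \cite{bhv}. Thus, in any orthogonal representation without nonzero invariant vectors, every unit vector is moved by at least $\sfc$ by one of the two generators. For a prime $q$, the group acts doubly transitively on the projective plane over $\mathbb F_q$. So only scalars commute with its representation on the zero-sum functions, which has dimension $d=q^2+q$. Property (T), applied to conjugation on traceless matrices, gives \eqref{eq:exp}.

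In $\R^d\oplus\R^d$, take the two summands and the graphs of $I$, $U_1$ and $U_2$. For a block matrix $Y=(Y_{ab})_{a,b\le2}$,
\[
\mathcal D(Y)=\|Y_{21}\|^2+\|Y_{12}\|^2+\frac14\sum_{U\in\{I,U_1,U_2\}}\|UY_{11}+UY_{12}U-Y_{21}-Y_{22}U\|^2 .
\]
Let $\mathcal D(Y)=\rho^2$. Then $\|Y_{12}\|,\|Y_{21}\|\le\rho$, $\|Y_{11}-Y_{22}\|\le4\rho$, and $\|U_jY_{11}-Y_{11}U_j\|\le8\rho$. By \eqref{eq:exp}, $Y$ is within $\sC\rho$ of a scalar matrix. So $\mu$ is bounded below by an absolute constant, which proves the second part of Theorem~\ref{thm:four}.\qed

\subsection{Proof of Proposition~\ref{prop:relu}}
Take the inputs of group $i$ to be the $n$ columns of $C_i^{1/2}O_i$. Choose the orthogonal matrices $O_i$ generically, so that no two of the $Nn$ inputs are parallel. The sum of $xx^\top$ over group $i$ is $C_i$. For an input $x$ in group $i(x)$, put $\hat x=x/|x|$, and define
\begin{align*}
\rho_x(z)&=\relu\big(2\hat x^\top z-L\|z-\hat x\hat x^\top z\|_1\big),\\
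\psi_x(z)&=\relu\big(z+\rho_x(z)\mathbf 1\big)-\relu\big(z-\rho_x(z)\mathbf 1\big)-\rho_x(z)\mathbf 1,\\
\phi(z)&=\sum_xB_{i(x)}^{1/2}\psi_x(z).
\end{align*}
This is a bias-free ReLU network, since $|u|=\relu(u)+\relu(-u)$ and $u=\relu(u)-\relu(-u)$. Near $x$ we have $\rho_x(z)>\|z\|_\infty$, so $\psi_x(z)=z$. For large $L$, both $\rho_x$ and $\psi_x$ vanish near every other input. Thus $\phi(z)=B_{i(x)}^{1/2}z$ near $x$.

Let $W_*=I+\beta\cS^{-1}(\bar G)$ with $\beta>0$, and label $x$ by $y_x=B_{i(x)}^{1/2}W_*x$. On a neighborhood of $I$ that does not depend on $\beta$,
\[
\frac12\sum_x|\phi(Wx)-y_x|^2=\frac12\ip{W-W_*}{\cS(W-W_*)} .
\]
There the negative gradient is \eqref{eq:model} with $A_i=B_iW_*C_i$, and $G_0=\beta\bar G$. For small $\beta$, this neighborhood contains the closed ball with center $W_*$ and radius $\|I-W_*\|$. A step with $\alpha\le1/\lambda_{\max}$ does not increase $\|W-W_*\|$, so all iterates stay in this ball.\qed

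\end{document}
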